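# Limits of invariant partitions for over-approximating invariance entropy under fast sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The invariance entropy of an uncertain control system is an infimum over invariant covers. Tomar, Kawan and Zamani bound it from above by the maximum cycle mean of a graph built from an invariant partition. We ask how good this bound is for the best partition when the sampling time $T$ is small. We treat linear systems, and Lipschitz systems whose nonlinearity enters through the disturbance channel, assuming controllability from the disturbance. Under a sample-and-hold safety condition, the invariance entropy per unit time stays bounded as $T\to0$. Yet whenever it is positive, every invariant partition gives at least a constant times $\max\{(vT)^{-1/r},T^{-1/(D+1)}\}$ bits per unit time. Here $v$ bounds the speed of the plant, and $r$ and $D$ are determined by the controllability indices of the disturbance. This order is exact for fully actuated linear systems that are not asymptotically stable, on convex neighbourhoods of the origin and with sufficient control authority. For a scalar integrator with a small disturbance, we find an optimal partition. Its entropy is of the order of the square root of the invariance entropy.

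## 1. Introduction

A controller that receives its measurements over a digital channel needs a certain bit rate to keep the state in a prescribed set $Q$. For uncertain systems, the smallest such rate is the invariance entropy (IE), also called invariance feedback entropy [3, 4]. It is defined as an infimum over invariant covers of $Q$, whose elements may overlap, and it is hard to evaluate.

Tomar, Kawan and Zamani [5] proved that the entropy of a cover without overlaps, an invariant partition, is the maximum cycle mean of a graph on its cells. This gives a fast algorithm for upper bounds. They leave open the size of the error and the choice of the partition. One might expect a sufficiently good partition to make the error small.

In this paper, we show that this expectation fails for sampled-data systems, and we quantify the failure. The reason is that a partition has no clock. While no information is transmitted, the elapsed time can only be recorded by the cell that contains the state. The reachable sets at successive sampling instants must then be disjoint, although the disturbance makes them grow. Covers are not subject to this constraint.

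Our results concern the systems (2) below, with sampling time $T$.

- If the system is controllable from the disturbance and $T$ is small, every invariant partition has entropy zero or at least $c\max\{(vT)^{-1/r},T^{-1/(D+1)}\}$ per unit time (Theorem 1). The cells may be arbitrary sets. Under a safety condition, the IE per unit time stays bounded (Proposition 1).
- For fully actuated systems with bounded nonlinearity and sufficient control authority, on a convex neighbourhood of the origin, we construct partitions with the same exponents. If such a system is not controllable from the disturbance, the best bound does not diverge (Theorem 2).
- For $x_{j+1}\in x_j+u_j+[0,1]$ on $Q=[0,L]$, with $L\ge100$ and $|u_j|\le L$, we determine the best partition bound exactly (Theorem 3). For $L=100$ it is $1/8$, while the IE is $1/50$.

**Brief literature review.** Entropy for set invariance originates in [1, 2] and was extended to uncertain systems in [3, 4]. The paper [4] also gives lower bounds for linear systems and compares the IE with the rate of static coders. That rate is the logarithm of the number of cover elements. The entropy of a partition can be far smaller, so lower bounds for static coders do not apply to it.

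**Related work:** Zhong, Huang and Zou [6] extend the formula of [5] to a class of covers called quasi-invariant-partitions and show that these do no better than partitions. Under additional assumptions, they find a partition attaining the IE of a finite set. Partitions with few cells are learned for sampled deterministic systems in [7]. We know of no earlier estimate of the asymptotic loss caused by restricting the IE to partitions. We borrow three ideas: the small-time scaling of linear reachable sets (cf. [8]), and, from [4], building a cover from open-loop blocks and following the successor of largest volume.

**Notation:** We put $[a;b]=\mathbb Z\cap[a,b]$. The maximum norm and its operator norm are $\|\cdot\|$, and $\mathbb B=[-1,1]^n$. Sums of sets are Minkowski sums, and vol is Lebesgue measure. We write $a\asymp b$ if $a/b$ lies between two positive constants.

## 2. Background on invariance entropy and sampling

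Consider a system $x_{j+1}\in F(x_j,u_j)$, $u_j\in U$, where $F$ has nonempty values, and a nonempty compact set $Q\subset\mathbb R^n$. Let $\varphi(j,x,\omega)$ be the set reached from $x$ in $j$ steps under the input sequence $\omega$.

An *invariant cover* $(\mathcal A,G)$ consists of a finite cover $\mathcal A$ of $Q$ by subsets of $Q$ and a map $G:\mathcal A\to U$ such that
$$P^+:=F(P,G(P))\subseteq Q\qquad\text{for all }P\in\mathcal A.$$
For $\mathcal J\subseteq\mathcal A^\tau$, $\alpha\in\mathcal J$ and $j\in[0;\tau-2]$, put
$$\mathcal D_j(\alpha)=\{\alpha'_{j+1}:\alpha'\in\mathcal J,\ \alpha'_i=\alpha_i\text{ for }i\le j\},\qquad \mathcal D_{\rm in}=\{\alpha'_0:\alpha'\in\mathcal J\}.$$
The set $\mathcal J$ is *spanning* if $\mathcal D_{\rm in}$ covers $Q$ and each $\mathcal D_j(\alpha)$ covers $\alpha_j^+$. Its expansion number is
$$\mathcal N(\mathcal J)=|\mathcal D_{\rm in}|\max_{\alpha\in\mathcal J}\prod_{j=0}^{\tau-2}|\mathcal D_j(\alpha)|.$$
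The entropy of the cover and the IE of $Q$ are
$$\bar h(\mathcal A,G)=\lim_{\tau\to\infty}\frac1\tau\log_2\min_{\mathcal J\text{ spanning}}\mathcal N(\mathcal J),\qquad \bar h_{\rm inv}=\inf_{(\mathcal A,G)}\bar h(\mathcal A,G).$$

If $\mathcal A$ is a partition, $(\mathcal A,G)$ is an *invariant partition*. Its graph has an edge $P\to P'$ whenever $P^+\cap P'\neq\emptyset$. Let $d(P)$ be the out-degree, and call $P$ *branching* if $d(P)\ge2$. By [5, Thm. 1],
$$\bar h(\mathcal A,G)=\max_{\text{cycles }P_1\to\dots\to P_\ell\to P_1}\ \frac1\ell\sum_{i=1}^{\ell}\log_2d(P_i).\tag{1}$$
The best bound that this formula can deliver is
$$h_{\rm part}:=\inf\{\bar h(\mathcal A,G):(\mathcal A,G)\text{ is an invariant partition}\}\ \ge\ \bar h_{\rm inv}.$$

We study the continuous-time systems
$$\dot x\in f(x,u)+EW,\qquad f(x,u)=Ax+Bu+Eg(x,u),\tag{2}$$
with $u\in U\subseteq\mathbb R^m$ and measurable disturbances taking values in $W=[-1,1]^p$. The map $g$ is globally Lipschitz in $x$, with a constant $\Lambda$ independent of $u$. The class contains all linear systems ($g=0$). It also contains every system that is uniformly Lipschitz in $x$ and has a full-dimensional box of additive disturbances ($E$ invertible).

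For a sampling time $T>0$, let $F(x,u)$ be the set reached from $x$ at time $T$ under the constant input $u$. We write $\bar h^T_{\rm inv}$ and $h^T_{\rm part}$ for the resulting quantities, measured in bits per sample.

Let $\mathcal E_j=\operatorname{im}[E,AE,\dots,A^{j-1}E]$. Choose coordinates and weights $\nu_1\le\dots\le\nu_n$ in $[1;n]\cup\{\infty\}$ such that $\mathcal E_j=\operatorname{span}\{e_l:\nu_l\le j\}$ for all $j\ge1$. All norms refer to these coordinates. The pair $(A,E)$ is controllable exactly when all weights are finite. In that case, put
$$r=\nu_n,\qquad D=\nu_1+\dots+\nu_n,\qquad \Phi(T,v)=\max\{(vT)^{-1/r},\,T^{-1/(D+1)}\}.$$
We allow $v=\infty$, for which the first term is zero. If $E$ is invertible, then $r=1$ and $D=n$.

Finally, let
$$R_t=\Big\{\int_0^te^{A\sigma}Ew(\sigma)\,d\sigma:\ w(\sigma)\in W\Big\}.$$
These sets are compact, convex and increasing in $t$, and $R_{t+T}=e^{AT}R_t+R_T$.

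## 3. Lower bound: arbitrary partitions

In this section, we show that there is an interval of values which the entropy of a partition cannot take.

**Theorem 1.** *Consider (2) with $(A,E)$ controllable. Let $Q$ be compact, and let $v\in[1,\infty]$ satisfy $\|f\|\le v$ on $Q\times U$. There are $c,T_0>0$, depending only on $A$, $E$, $\Lambda$ and an upper bound for $\operatorname{vol}Q$, such that for $T\le T_0$ every invariant partition satisfies*
$$\bar h(\mathcal A,G)=0\qquad\text{or}\qquad\bar h(\mathcal A,G)\ge c\,T\,\Phi(T,v).$$
*In particular, $h^T_{\rm part}/T\ge c\,\Phi(T,v)$ whenever $\bar h^T_{\rm inv}>0$.*

**Remark 1.** A numerical abstraction replaces $P^+$ by a superset. This only adds edges to the graph, so lower bounds on $h^T_{\rm part}$ also apply to the computed cycle mean.

The proof uses three lemmas. The first holds for every uncertain system. Let $\kappa$ be the supremum of all $k$ such that, for some $x$ and $\omega$, the sets $\varphi(j,x,\omega)$, $j\in[0;k-1]$, are pairwise disjoint subsets of $Q$.

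**Lemma 1.** *An invariant partition has entropy zero or at least $1/\kappa$.*

*Proof.* If the entropy is positive, then by (1) some simple cycle contains a branching node. Cut this cycle after each branching node. In a resulting segment $P_0,\dots,P_{k-1}$, only the last node branches, so $P_j^+\subseteq P_{j+1}$ for $j<k-1$.

For $x\in P_0$ and $\omega_j=G(P_j)$, we obtain $\varphi(j,x,\omega)\subseteq P_j$ for $j<k$. These cells are distinct and hence disjoint, so $k\le\kappa$. Each segment contributes at least one to the sum in (1). ∎

For $0<t\le1$, define the box
$$S_t=\prod_{l=1}^n[-s_l,s_l],\qquad s_l=\begin{cases}t^{\nu_l},&\nu_l<\infty,\\ \zeta,&\nu_l=\infty.\end{cases}$$
The parameter $\zeta\in(0,t^n]$ is arbitrary and matters only in the uncontrollable case. Note that $t\ge s_1\ge\dots\ge s_n$. The next lemma is the standard small-time scaling, with a proof for completeness.

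**Lemma 2.** *There is $K\ge1$, depending only on $A$ and $E$, such that for $0\le\sigma\le t\le1$ with $t>0$,*
$$e^{A\sigma}S_t\subseteq KS_t,\qquad R_\sigma\subseteq KS_t.$$
*If $(A,E)$ is controllable, then also $S_t\subseteq KR_t$.*

*Proof.* Put $\Theta=\operatorname{diag}(s_l)$ and $A_t=t\Theta^{-1}A\Theta$. Since $A\mathcal E_j\subseteq\mathcal E_{j+1}$, an entry $A_{il}$ vanishes unless $\nu_i\le\nu_l+1$. Hence $|(A_t)_{il}|\le|A_{il}|$. Also $t\Theta^{-1}E=E$. Therefore
$$\Theta^{-1}e^{A\sigma}\Theta=e^{A_t\sigma/t},\qquad \Theta^{-1}R_t=\Big\{\int_0^1e^{A_ty}Ew(y)\,dy:\ w(y)\in W\Big\}.$$
Both are uniformly bounded, which proves the first two inclusions.

In the controllable case, $A_t$ converges as $t\to0$ to the matrix $A_0$ that retains the entries of $A$ with $\nu_i=\nu_l+1$. Because $A$ induces surjections $\mathcal E_j/\mathcal E_{j-1}\to\mathcal E_{j+1}/\mathcal E_j$, where $\mathcal E_0=\{0\}$, the pair $(A_0,E)$ is controllable. So is $(A_t,E)$ for $t>0$.

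The function $\int_0^1\|E^\top e^{A_t^\top y}\xi\|_1\,dy$ is thus continuous and positive on the compact set $\{0\le t\le1,\ \|\xi\|=1\}$. For $t>0$ it is the support function of $\Theta^{-1}R_t$, so these sets contain a common ball about the origin. ∎

**Lemma 3.** *Let $t_0=1/(1+\Lambda K)$, and let $\xi$ be an undisturbed solution of (2) for a piecewise constant input. For $t\le t_0$, the set reached from $\xi(0)$ at time $t$ under this input contains $\xi(t)+\frac12R_t$.*

*Proof.* Let $\dot z=Az+Ew$ and $z(0)=0$, with $w$ taking values in $\frac12W$. By Lemma 2, $\|z\|\le Kt_0/2$ on $[0,t_0]$. The function $\xi+z$ solves (2) with the disturbance $w+g(\xi,u)-g(\xi+z,u)$, whose norm is at most $\frac12+\frac12\Lambda Kt_0\le1$. ∎

*Proof of Theorem 1.* Put $\theta=1/\Phi(T,v)$. For $T\le1$ we have $T\le\theta\le T^{1/(D+1)}$.

Let $X_i=\varphi(i,x,\omega)$, $i\in[0;k-1]$, be pairwise disjoint subsets of $Q$, and let $\xi_i\in X_i$ be the undisturbed trajectory. Lemmas 2 and 3 give
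$$X_i\supseteq\xi_i+\frac1{2K}S_{iT}\qquad\text{if }0<iT\le t_0.\tag{3}$$
Consider any $j\ge1$ with $2j\le k$ and $2jT\le t_0$. We bound $jT$ in two ways.

First, $\xi_{j-1}\in Q$, so Gronwall's inequality gives $\|\xi_j-\xi_{j-1}\|\le2vT$ for small $T$. Since $\xi_{j-1}\notin X_j$, (3) implies
$$(jT)^r\le4KvT.$$
Second, the sets $X_j,\dots,X_{2j-1}$ contain $j$ disjoint boxes, each of volume at least $K^{-n}(jT)^D$. Hence
$$(jT)^{D+1}\le K^n\operatorname{vol}(Q)\,T.$$
Together these give $jT\le C_0\theta$, for any fixed $C_0\ge\max\{4K,K^n\operatorname{vol}Q\}$.

The integer $j=\lfloor C_0\theta/T\rfloor+1$ violates this bound. It satisfies $2jT\le2(C_0+1)\theta\le t_0$ for small $T$, uniformly in $v$. It must therefore violate $2j\le k$. Thus $\kappa\le2(C_0+1)\theta/T$, and Lemma 1 completes the proof. ∎

## 4. Upper bound: fully actuated case

In this section, we show that neither exponent in Theorem 1 can be improved, and that controllability of $(A,E)$ cannot be omitted.

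**Theorem 2.** *Consider (2) with $\|g\|\le\bar g$. Let $Q$ be a compact convex neighbourhood of the origin. There are $\rho_0,C,T_0>0$, depending only on $A$, $E$, $\bar g$ and $Q$, with the following property. If $BU\supseteq\rho\mathbb B$ for some $\rho\in[\rho_0,\infty]$ and $T\le T_0$, then*
$$\frac{h^T_{\rm part}}T\le\begin{cases}C\,\Phi(T,\rho)&\text{if }(A,E)\text{ is controllable},\\ C&\text{otherwise.}\end{cases}$$
*For $\rho=\infty$, the hypothesis means $BU=\mathbb R^n$.*

We will split a central box into $M$ pieces and guide them along disjoint routes that return to the box after $k$ steps. The following lemma provides routes that use a fixed fraction of the available volume, although each step is only proportional to the shortest side of the box.

**Lemma 4.** *Let $H,M\in\mathbb N$ and $0<q\le1$, and put*
$$N=2M(8H+1)^n,\qquad a=\frac q{20HN}.$$
*Let $S=\prod_l[-s_l,s_l]$ with $a\ge s_1\ge\dots\ge s_n>0$, and let $k\in\mathbb N$ satisfy $ks_1\cdots s_n\le a^n$. There are points $o_{i,j}$, $i\in[1;M]$, $j\in[0;k]$, such that:*

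1. *$o_{i,0}=o_{i,k}=0$ and $\|o_{i,j+1}-o_{i,j}\|\le10HNs_n$;*
2. *the box $2HS$ and the boxes $o_{i,j}+2HS$ with $0<j<k$ are pairwise disjoint subsets of $q\mathbb B$.*

*Proof.* We construct a curve along which the boxes overlap boundedly often, and then remove the overlaps by colouring.

Put $\pi_l=\prod_{l'=l}^n(s_{l'}/a)$ and $\pi_{n+1}=1$. Define $b:[0,k]\to[0,a]^n$ by
$$b_l(y)=a\operatorname{dist}(\pi_ly,2\mathbb Z).$$
The function $b_l$ is affine between consecutive multiples of $1/\pi_l$. Its slope has modulus $a\pi_l=s_l\pi_{l+1}\le s_n$.

We claim that each translate of $4HS$ contains $b(j)$ for at most $(8H+1)^n$ integers $j\in[0;k]$. Since $k\pi_1\le1$, the function $b_1$ is affine on $[0,k]$. On an affine piece of $b_l$, the condition on coordinate $l$ confines $y$ to an interval of length at most $8H/\pi_{l+1}$. For $l<n$, this interval is covered by at most $8H+1$ affine pieces of $b_{l+1}$. For $l=n$, it contains at most $8H+1$ integers. The claim follows by induction on $l$.

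Let $\hat b(j)=b(\min\{j,k-j\})$. Join two distinct pairs $(i,j)$ and $(i',j')$, with $0<j,j'<k$, if $\hat b(j)-\hat b(j')\in4HS$. By the claim, all degrees in this graph are less than $N$. It therefore has a proper colouring $\chi$ with values in $[1;N]$. Put $\chi(i,0)=\chi(i,k)=0$ and
$$o_{i,j}=\Big(\hat b_1(j),\dots,\hat b_{n-1}(j),\ 5Hs_n\big(N\lfloor\hat b_n(j)/s_n\rfloor+\chi(i,j)\big)\Big).$$

In one step, the floor changes by at most one and $\chi$ by at most $N$. This proves assertion 1. Also $\|o_{i,j}\|\le10HNa=q/2$ and $2Hs_1\le q/2$, so all boxes lie in $q\mathbb B$.

For $0<j<k$, the last coordinate of $o_{i,j}$ is a positive multiple of $5Hs_n$, so its box misses $2HS$. If two of these boxes meet, the last coordinates of their centres agree. Their floors and their colours then agree as well. Equality of the floors, together with the first $n-1$ coordinates, gives $\hat b(j)-\hat b(j')\in4HS$. Since $\chi$ is proper, the two pairs coincide. ∎

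*Proof of Theorem 2.* Fix $q\le1$ and $q'$ with $q\mathbb B\subseteq Q\subseteq q'\mathbb B$. Put $H=\lceil(2+\bar g)K\rceil$ and $M=H^n$, and take $N$ and $a$ from Lemma 4. We proceed in four steps.

*Step 1: available moves.* Let $R'_t=(1+\bar g)R_t$ and $\Gamma=\int_0^Te^{A\sigma}d\sigma$. Treating $g$ as part of the disturbance gives
$$F(x,u)\subseteq e^{AT}x+\Gamma Bu+R'_T.$$
For small $T$, we have $\|e^{AT}\|\le2$ and $\|\Gamma^{-1}\|\le2/T$. Say that $u$ *steers $x$ to $y$* if $e^{AT}x+\Gamma Bu=y$, or equivalently $Bu=\Gamma^{-1}(y-x)-Ax$. If $\rho_0\ge2q'\|A\|$, such an input exists whenever
$$x\in Q,\qquad\|y-x\|\le\rho T/4.\tag{4}$$

*Step 2: the recurrent cells.* Let $k\in\mathbb N$, $t=kT$ and $S=S_t$, and suppose that
$$t\le a,\qquad80HNs_n\le\rho T,\qquad ks_1\cdots s_n\le a^n.\tag{5}$$
The box $Z=HS$ is tiled by $M$ translates $z_i+S$. Assign the common boundaries to obtain a partition of $Z$ into cells $P_{i,0}\subseteq z_i+S$. With the points of Lemma 4, define for $j\in[0;k]$
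$$c_{i,j}=(1-j/k)z_i+o_{i,j},\qquad Y_j=e^{AjT}S+R'_{jT}.$$
For $0<j<k$, put $P_{i,j}=c_{i,j}+Y_j$.

Lemma 2 gives $Y_j\subseteq HS$, so $P_{i,j}\subseteq o_{i,j}+2HS$. Thus the cells $P_{i,j}$, $j\in[0;k-1]$, are pairwise disjoint subsets of $Q$. If $\rho_0\ge8H$, then
$$\|c_{i,j+1}-c_{i,j}\|\le HT+10HNs_n\le\rho T/4.$$
By (4), we can choose $G(P_{i,j})$ to steer $c_{i,j}$ to $c_{i,j+1}$.

Since $e^{AT}Y_j+R'_T=Y_{j+1}$, we get $P_{i,j}^+\subseteq P_{i,j+1}$ for $j<k-1$ and $P_{i,k-1}^+\subseteq Y_k\subseteq Z$. No edge leaves this family of cells, and every cycle within it has mean weight at most $(\log_2M)/k$.

*Step 3: the remaining cells.* Let $|\cdot|_Q$ be the Minkowski functional of $Q$. It is sublinear, and $\|x\|/q'\le|x|_Q\le\|x\|/q$. Put $\lambda=2H/q$, and choose $\eta>0$ with $2\eta\le s_n$ and $3\eta<HT$.

Divide the rest of $Q$ into finitely many nonempty cells of diameter at most $\eta$. In each such cell $P$, choose a point $x_P$ and put
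$$y_P=\begin{cases}0,&|x_P|_Q\le\lambda T,\\ (1-\lambda T/|x_P|_Q)\,x_P,&\text{otherwise.}\end{cases}$$
Then $\|y_P-x_P\|\le q'\lambda T$. If $\rho_0\ge4q'\lambda$, we can choose $G(P)$ to steer $x_P$ to $y_P$, and then
$$P^+\subseteq y_P+2\eta\mathbb B+R'_T.$$

In the first case, $P^+\subseteq S+R'_T\subseteq Z$. In the second case, we use $R'_T\subseteq HT\mathbb B$, which follows from Lemma 2. Every $x\in P^+$ satisfies
$$|x|_Q\le|x_P|_Q-(HT-2\eta)/q.$$
Hence $P^+\subseteq Q$, and every remaining cell $P'$ that meets $P^+$ has $|x_{P'}|_Q<|x_P|_Q$. So no cycle passes through a remaining cell. We have constructed an invariant partition, and (1) gives
$$h^T_{\rm part}\le(\log_2M)/k.\tag{6}$$

*Step 4: the choice of $k$.* In the controllable case, put
$$\gamma=\min\{a^n,1/(80HN)\},\qquad\theta=1/\Phi(T,\rho),\qquad k=\lfloor\gamma\theta/T\rfloor.$$
If $\rho_0\ge\gamma^{-r}$ and $T\le\gamma^2$, then $\gamma\theta/T\ge1$, so $k\ge\gamma\theta/(2T)$. Moreover,
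$$t\le\gamma,\qquad s_n=t^r\le\gamma\rho T,\qquad ks_1\cdots s_n=t^{D+1}/T\le\gamma.$$
Thus (5) holds, and (6) is the desired bound.

In the uncontrollable case, take $T\le a$ and $k=\lfloor a/T\rfloor$. Now $s_n=\zeta$, so (5) holds for sufficiently small $\zeta$. Then (6) gives $h^T_{\rm part}\le(2T/a)\log_2M$. ∎

## 5. Relationship to the invariance entropy

In this section, we compare the preceding bounds with the IE. We use the following condition, which says that a sample-and-hold controller with finitely many values keeps the state in $Q$.

**(Safe)** There are $t_1>0$, sets $Q_1,\dots,Q_J$ with union $Q$, and inputs $u_1,\dots,u_J\in U$ such that every solution of (2) starting in $Q_i$ with constant input $u_i$ stays in $Q$ during $[0,t_1]$.

**Proposition 1.** *Consider (2) and a compact set $Q$. The following hold for suitable $c,C>0$ and all small $T$.*

*(a) If (Safe) holds, then $\bar h^T_{\rm inv}\le CT$.*

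*(b) Let $(A,E)$ be controllable. Suppose either that $g=0$ and $A$ is not Hurwitz, or that every $f(\cdot,u)$ is $C^1$ with nonnegative divergence. Then $\bar h^T_{\rm inv}\ge cT$.*

We first record two estimates valid for every uncertain system. The first adapts the construction in the proof of [4, Thm. 4].

**Lemma 5.** *(a) Suppose $Q=Q_1\cup\dots\cup Q_J$ and there are $\omega^i\in U^k$ with $\varphi(j,Q_i,\omega^i)\subseteq Q$ for all $j\le k$. Then $\bar h_{\rm inv}\le(\log_2J)/k$.*

*(b) If no $x\in Q$ and $\omega\in U^k$ satisfy $\varphi(k,x,\omega)\subseteq Q$, then $\bar h_{\rm inv}\ge1/k$.*

*Proof.* (a) Let $\mathcal A$ consist of the sets $\varphi(j,Q_i,\omega^i)$ with $0\le j<k$. For each $P\in\mathcal A$, fix a representation with minimal $j$, call $j$ the age of $P$, and put $G(P)=\omega^i_j$.

Let $\mathcal J$ consist of the sequences of length $\tau$ that start with some $Q_i$ and obey two rules. An element $P$ of age less than $k-1$ is followed by $P^+$. An element of age $k-1$ is followed by any $Q_i$. This set is spanning. The first rule raises the age by at most one, and the second resets it to zero. Hence $\mathcal N(\mathcal J)\le J^{1+\tau/k}$.

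(b) Every spanning set contains a sequence $\alpha$ of nonempty sets, chosen recursively. If $|\mathcal D_j(\alpha)|=1$, then $\alpha_j^+\subseteq\alpha_{j+1}$. By hypothesis, this cannot occur for $k$ consecutive indices. So $\mathcal N(\mathcal J)\ge2^{\lfloor(\tau-1)/k\rfloor}$. ∎

*Proof of Proposition 1.* Part (a) is Lemma 5(a) with $k=\lfloor t_1/T\rfloor$.

For (b), it suffices to find $t_2$ such that no open-loop reachable set at a time $t\ge t_2$ fits in $Q$. Lemma 5(b) then applies with $k=\lceil t_2/T\rceil$.

In the linear case, the reachable set is a translate of $R_t$. Let $\xi^*$ be a left eigenvector of $A$ for an eigenvalue with nonnegative real part. By controllability, $\xi^*e\ne0$ for some column $e$ of $E$. Choose the corresponding disturbance component as the sign of the real or the imaginary part of $\xi^*e^{A\sigma}e$, and set the others to zero. One of these choices gives $z\in R_t$ with $|\xi^*z|\ge t|\xi^*e|/2$. Since $0\in R_t$, the diameter of $R_t$ tends to infinity.

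In the second case, the undisturbed flow does not decrease volume. Apply Lemma 3 and the Brunn–Minkowski inequality on consecutive intervals of length $t_0$. The reachable set at time $t$ then contains a compact set of volume at least $\lfloor t/t_0\rfloor^n\operatorname{vol}(\frac12R_{t_0})$, which tends to infinity. ∎

**Corollary 1.** *Let $(A,E)$ be controllable.*

*(a) If (2) satisfies (Safe), then for all small $T$, either $h^T_{\rm part}=\bar h^T_{\rm inv}=0$ or*
$$h^T_{\rm part}>0\qquad\text{and}\qquad h^T_{\rm part}\ge c\,\Phi(T,v)\,\bar h^T_{\rm inv}.$$
*Here $v$ is as in Theorem 1, and $c>0$ does not depend on $T$.*

*(b) Consider $\dot x\in Ax+u+EW$ with $\|u\|\le\rho$ and $A$ not Hurwitz. Let $Q$ be a compact convex neighbourhood of the origin. Uniformly for all sufficiently large $\rho\le\infty$ and all small $T$,*
$$\frac{\bar h^T_{\rm inv}}T\asymp1,\qquad\frac{h^T_{\rm part}}T\asymp\max\{(\rho T)^{-1/r},T^{-1/(D+1)}\}.$$

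*Proof.* Part (a) combines Theorem 1 with Proposition 1(a).

For (b), we verify (Safe) with constants independent of $\rho$. Let $q\mathbb B\subseteq Q$, let $\beta\ge1$ bound $\|Ax+Ew\|$ on $2Q\times W$, and put $\lambda=2\beta/q$. Cover $Q$ by finitely many nonempty subsets $Q_i$ of diameter at most $q/2$. Choose $x_i\in Q_i$ and $u_i=-\lambda x_i$, which is admissible for large $\rho$.

As long as a solution starting in $Q_i$ remains in $2Q$, it satisfies
$$x(t)\in(1-\lambda t)x(0)+\lambda t\,q\mathbb B.$$
For $t\le1/\lambda$, the right side lies in $Q$, which is interior to $2Q$. So (Safe) holds with $t_1=1/\lambda$. Now apply Proposition 1, Theorem 1 with $v=2\rho$, and Theorem 2. ∎

**Remark 2.** If $E$ is invertible and $v<\infty$, Theorem 1 gives the exact order without full actuation. Under (Safe), making the sets $Q_i$ disjoint gives $h^T_{\rm part}\le\log_2J$ for $T\le t_1$. Whenever the IE is positive, the best partition therefore costs $\Theta(1)$ bits per sample, although $O(T)$ bits suffice.

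## 6. Examples

We apply the general results to an underactuated plant and then solve a scalar problem exactly.

### 6.1. An inverted pendulum

Consider
$$\dot x_1=x_2,\qquad\dot x_2\in\sin x_1+u+[-1,1],\qquad|u|\le5,$$
on $Q=\{|x_1|\le1,\ |y|\le1\}$, where $y=x_1+x_2$. Here $r=2$, $D=3$, and the divergence is zero.

Use $u=-5$ if initially $y\ge0$, and $u=5$ otherwise. In the first case, $\dot y\in[-10,0]$ as long as $|x_2|\le3$, so $|y|\le1$ up to time $1/10$. The equation $\dot x_1=y-x_1$ then preserves $|x_1|\le1$, and hence $|x_2|\le2$. The second case is symmetric. So (Safe) holds with $J=2$ and $t_1=1/10$.

Lemma 5(a), Proposition 1(b) and Theorem 1 give
$$\limsup_{T\to0}\frac{\bar h^T_{\rm inv}}T\le10,\qquad\frac{h^T_{\rm part}}T\ge\frac c{\sqrt T}\quad\text{for small }T.$$

### 6.2. An uncertain integrator

Consider
$$x_{j+1}\in x_j+u_j+[0,1],\qquad u_j\in[-L,L],\qquad Q=[0,L].\tag{7}$$
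Up to scaling, this is $\dot x\in u+[0,1]$ on $[0,1]$, sampled with $T=1/L$. The input range contains every value that can keep a state in $Q$.

**Theorem 3.** *Let $L\ge100$, and let $k$ be the largest integer with $k(3k+1)/2\le L$. Then system (7) satisfies*
$$h_{\rm part}=\frac1k,\qquad\frac2L\le\bar h_{\rm inv}\le\frac1{\lfloor L/2\rfloor}.$$
*In particular, $h_{\rm part}\sim\frac12\sqrt{3\,\bar h_{\rm inv}}$ as $L\to\infty$.*

*Proof.* For a nonempty element $P$ of an invariant cover, $P^+$ is a bounded union of unit intervals and hence measurable. Put $\mu(P)=\operatorname{vol}P^+\le L$.

The set $P+[0,1]$ contains $P$ and the interval $(\sup P,\sup P+1)$. So $\mu(P)$ exceeds the outer measure of $P$ by at least one. Consequently, if $d$ cover elements cover $P^+$, one of them, $P'$, is nonempty and satisfies
$$\mu(P')\ge\mu(P)/d+1.\tag{8}$$

*The invariance entropy.* Apply Lemma 5(a) to the two halves of $Q$. Use the input $-L/2$ once on the upper half and zero inputs otherwise. Both halves remain in $Q$ for $\lfloor L/2\rfloor$ steps, which gives the upper bound.

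In any spanning set, choose $\alpha$ recursively by (8). Write $\mu_j=\mu(\alpha_j)$ and $d_j=|\mathcal D_j(\alpha)|$. Since $1-1/d\le\frac12\log_2d$ for integers $d\ge1$,
$$1\le\mu_{j+1}-\mu_j+\tfrac L2\log_2d_j.$$
Summation gives $\tau-1\le L+\frac L2\log_2\mathcal N(\mathcal J)$, and the lower bound follows.

*A partition of entropy $1/k$.* Divide $[0,k(3k+1)/2)$ into consecutive left-closed, right-open intervals $I_0,I_0',I_1,\dots,I_{k-1}$ of lengths $k,k,k+1,\dots,2k-1$. Choose the inputs so that
$$I_0^+=(I_0')^+=I_1,\qquad I_j^+=I_{j+1}\quad(1\le j<k-1),\qquad I_{k-1}^+=I_0\cup I_0'.$$
Cut the rest of $Q$ into intervals of length at most one, and map these into $I_0$. Every cycle has mean weight $1/k$.

*Optimality.* Note that $k\ge8$. Suppose that an invariant partition has entropy less than $1/k$. We show that
$$L\ge(k+1)(3k+4)/2,\tag{9}$$
which contradicts the choice of $k$.

Following successors that satisfy (8) leads to a simple cycle, of length $\ell$ say. It has a branching node, since otherwise $\mu$ would increase strictly around it. Cut the cycle after each branching node, and index the segments cyclically. Let segment $i$ have $\ell_i$ nodes, the last of which has degree $d_i\ge2$. Put $\beta=\sum_i\log_2d_i$. By (1), $\ell>k\beta$.

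The cyclic equations $d_iy_{i+1}=y_i+\ell_i$ have a unique solution, and it is positive. Let $x_i+1$ be the value of $\mu$ at the first node of segment $i$. By (8), the $j$th node of this segment has $\mu\ge x_i+j$, and $d_ix_{i+1}\ge x_i+\ell_i$. Thus $x_{i+1}-y_{i+1}\ge(x_i-y_i)/d_i$. Going once around the cycle shows that $x_i\ge y_i$.

The images of the nonbranching nodes lie in distinct cells. Therefore
$$L\ge V:=\sum_i\sum_{j=1}^{\ell_i-1}(y_i+j)=\frac12\sum_i(d_i^2-1)y_{i+1}^2-\sum_iy_i-\frac\ell2.$$
Here we used $(y_i+\ell_i)^2=d_i^2y_{i+1}^2$. Also $\ell=\sum_i(d_i-1)y_{i+1}\ge\sum_iy_i$.

For $d\ge2$, concavity of $\tanh$ gives $\frac{d-1}{d+1}=\tanh(\frac12\ln d)\le\frac13\log_2d$. By the Cauchy–Schwarz inequality,
$$\ell^2\le\sum_i\frac{d_i-1}{d_i+1}\ \sum_i(d_i^2-1)y_{i+1}^2\le\frac\beta3\sum_i(d_i^2-1)y_{i+1}^2.$$
It follows that
$$V\ge\tfrac32\,\ell\,(\ell/\beta-1)>\tfrac32\,\beta\,k(k-1).$$
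If $\beta>1$, then $\beta\ge\log_23>3/2$. In this case (9) follows from
$$\tfrac94k(k-1)-\tfrac12(k+1)(3k+4)=\tfrac14(k-8)(3k+1)\ge0.$$

It remains to treat $\beta=1$. There is then one segment, with $d_1=2$, $y_1=\ell\ge k+1$ and $V=3\ell(\ell-1)/2$. If $\ell\ge k+2$, this value already gives (9).

If $\ell=k+1$, the other successor of the branching node lies outside the cycle. Otherwise there would be a cycle of length at most $k$ and weight one. The image of the branching node is therefore disjoint from the images counted in $V$, and its measure is at least $2\ell$. Hence $L\ge V+2\ell=\ell(3\ell+1)/2$, which is (9). ∎

For even integers $L\ge100$, Theorem 3 gives $\bar h_{\rm inv}=2/L$ exactly. In particular, for $L=100$ the best partition overestimates the IE by a factor of $6.25$.

## 7. Conclusion and future work

For systems (2) that are controllable from the disturbance, satisfy (Safe) and have positive IE, the ratio of the best partition bound to the IE diverges as the sampling time tends to zero. Refining or reshaping the cells cannot prevent this. Overlapping covers, such as those of Lemma 5(a), keep the bound per unit time finite. We obtained the exact order of the divergence for the fully actuated linear systems of Corollary 1(b), and an optimal partition for the integrator (7) with $L\ge100$.

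The exact order for underactuated systems with $r\ge2$, including the pendulum of Section 6.1, remains open. It would also be useful to know how much overlap a cover needs in order to come within a fixed factor of the IE.

## References

[1] G. N. Nair, R. J. Evans, I. M. Y. Mareels, W. Moran, Topological feedback entropy and nonlinear stabilization, *IEEE Trans. Automat. Control* 49 (2004) 1585–1597.

[2] F. Colonius, C. Kawan, Invariance entropy for control systems, *SIAM J. Control Optim.* 48 (2009) 1701–1721.

[3] M. Rungger, M. Zamani, Invariance feedback entropy of nondeterministic control systems, in: *Proc. 20th Int. Conf. on Hybrid Systems: Computation and Control*, 2017.

[4] M. S. Tomar, M. Rungger, M. Zamani, Invariance feedback entropy of uncertain control systems, *IEEE Trans. Automat. Control* 66 (2021); arXiv:1706.05242.

[5] M. S. Tomar, C. Kawan, M. Zamani, Numerical over-approximation of invariance entropy via finite abstractions, arXiv:2011.02916.

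[6] X. Zhong, Y. Huang, X. Zou, Invariance entropy for uncertain control systems, *Systems Control Lett.* 180 (2023) 105623.

[7] E. Yuceel, T. Tchalakov, S. Mitra, Minimal information control invariance via vector quantization, arXiv:2604.03132.

[8] T. I. Seidman, How violent are fast controls?, *Math. Control Signals Systems* 1 (1988) 89–95.
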